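# Collapse of Wide Adaptive Neural Networks to Leaky PID Control for a Quadrotor UAV in Bounded Flight

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines what the neural networks in the geometric adaptive controller of Bisheban and Lee compute when their hidden layer is wide. Let $N$ be the number of hidden neurons and $\ell$ the leakage rate of the output weights. Suppose that the tracking error, the network input and its rate, and the network output eventually respect a given bound. It is shown that if $N\ge C_0/\ell$, where $C_0$ depends on that bound and the ratio of the learning rates, then all hidden neurons merge exponentially, from any initial weights. The network then differs from a leaky integrator of the tracking error by $O(1/(\ell N^2))$, uniformly on bounded sets of inputs. The threshold $1/\ell$ is of optimal order. For smooth disturbances depending on time, position and velocity, under explicit gain conditions, the collapse is also established without assuming the bound: globally for the translational loop, and locally for the complete dynamics on $\mathsf{SE}(3)$. In these two cases the ultimate position error is of order exactly $1/N$, unless the disturbance force vanishes asymptotically along the desired trajectory.

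## I. Introduction

Aerodynamic forces on a small quadrotor are hard to model, and a common remedy is to let a neural network estimate them in flight. In [1], the geometric controller of [2] is augmented with two sigmoid networks. Both layers of each are tuned by the law of Lewis, Yeşildirek and Liu [3], with constant leakage [4] and a projection. The design is justified by the universal approximation theorem, and it is compared experimentally with the geometric PID controller of [5].

Universal approximation requires sufficiently many hidden neurons. However, it only asserts that good weights exist, and an ultimate boundedness proof does not identify the weights that the adaptive law produces. This leads to the following question: what does the controller of [1] become when its networks are made wide?

Existing guarantees treat width as a resource for approximation. In [6], for instance, the tracking error of a linearly parameterized controller with $N$ fixed random features is bounded through an $O(N^{-1/2})$ approximation error. Such results do not address whether features that are themselves adapted remain distinct.

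Connections between adaptive and integral control are known in other settings. In [7], a state-feedback $\mathcal L_1$ adaptive controller is shown to converge to a PI controller along bounded trajectories. Reference [8] observes that a radial basis function controller reduces to PID control when its basis functions are constant, because they are infinitely broad or are evaluated at a fixed set point. There, the degeneracy of the features is chosen by the designer.

The merging of neurons has been studied in machine learning. Identical neurons are favored by sufficiently large weight decay or gradient noise [9], [10], and attractive symmetric phases occur in online learning [11]. It is also classical that inputs to a layer with a nonzero mean create one fast learning mode, with a rate proportional to their number [12].

This paper shows that in the controller of [1], that fast mode takes over the disturbance rejection and the leakage removes everything else. The leakage may be arbitrarily small, the initial weights are arbitrary, and no noise is needed. We determine the order of the width at which this happens in bounded flight, identify the limiting controller, and prove closed-loop versions of the result. The limit is a leaky version of the integral action in [5], with a gain that grows linearly in $N$.

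## II. Problem Formulation

### A. Controlled Quadrotor Dynamics

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. The position $x$ and the attitude $R\in\mathsf{SO}(3)$ obey

$$\dot x=v,\quad m\dot v=mge_3-fRe_3-\Delta_1,\quad \dot R=R\hat\Omega,\quad J\dot\Omega+\Omega\times J\Omega=M-\Delta_2,$$

where $\hat\Omega p=\Omega\times p$, and $\Delta_1,\Delta_2$ are the disturbance force and moment. The commands $x_d(t)\in\mathbb R^3$ and $b_{1d}(t)\in\mathsf S^2$ are smooth and bounded together with their derivatives.

Let $e_x=x-x_d$ and $e_v=\dot e_x$, and let $y_1,y_2$ be the outputs of the two networks. Define

$$A=y_1-k_xe_x-k_ve_v-mge_3+m\ddot x_d,$$

$$b_{3c}=-\frac{A}{\|A\|},\quad b_{2c}=\frac{b_{3c}\times b_{1d}}{\|b_{3c}\times b_{1d}\|},\quad R_c=[b_{2c}\times b_{3c},\,b_{2c},\,b_{3c}].$$

Put $\hat\Omega_c=R_c^T\dot R_c$, $Q=R_c^TR$, $\hat e_R=\frac12(Q-Q^T)$ and $e_\Omega=\Omega-Q^T\Omega_c$. The inputs of [1] are $f=-A\cdot Re_3$ and

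$$M=y_2-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega-J(\hat\Omega Q^T\Omega_c-Q^T\dot\Omega_c).$$

All gains are positive. As in [1], $\Omega_c$ and $\dot\Omega_c$ are the exact derivatives. With $b_3=Re_3$, the errors satisfy

$$m\dot e_v=-k_xe_x-k_ve_v+y_1-\Delta_1-\mathcal X,\qquad \mathcal X=(I-b_3b_3^T)A,\tag{1}$$

$$\dot Q=Q\hat e_\Omega,\qquad J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+y_2-\Delta_2.\tag{2}$$

### B. Adaptive Neural Networks

The position network has input $\xi_1=(1,x,v)$ and error signal $a_1=e_v+c_1e_x$. The attitude network has $\xi_2=(1,E(R),\Omega)$ and $a_2=e_\Omega+c_2e_R$, where $E(R)$ denotes Euler angles. We omit the index when discussing one network.

Hidden neuron $k\in\{1,\dots,N\}$ has input weights $h_k\in\mathbb R^7$ and output weights $w_k\in\mathbb R^3$, and $w_0$ is the output bias. At time $t$ the network represents the function

$$G_t(\chi)=w_0+\sum_{k=1}^N\varsigma(h_k\cdot\chi)\,w_k,\qquad \varsigma(z)=\frac1{1+e^{-z}},$$

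and its output is $y=G_t(\xi)$. The matrices $W$ and $V$ collect $w_0,\dots,w_N$ and $h_1,\dots,h_N$, respectively.

For learning rates $\gamma_w,\gamma_v>0$ and leakage coefficient $\kappa>0$, set

$$\ell=\kappa\gamma_w,\quad \eta=\gamma_v/\gamma_w,\quad \beta=\gamma_wa,\quad z_k=h_k\cdot\xi,\quad \varphi(z)=\varsigma(z)-z\varsigma'(z).$$

Evaluated at the current weights and written neuron by neuron, the adaptive law of [1] is

$$\begin{aligned}
\dot w_0&=-\beta-(\ell+\mu_w)w_0,\\
\dot w_k&=-\varphi(z_k)\beta-(\ell+\mu_w)w_k,\\
\dot h_k&=-\eta\,\varsigma'(z_k)(w_k\cdot\beta)\,\xi-(\eta\ell+\mu_v)h_k.
\end{aligned}\tag{3}$$

The multipliers $\mu_w,\mu_v\ge0$ express the projection onto $\|W\|\le W_M$ and $\|V\|\le V_M$. Each vanishes inside its ball, and on the boundary it removes any outward radial component of the velocity. Infinite radii are allowed. Solutions are locally absolutely continuous and start in these balls.

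### C. The Wide Network Problem

We compare the network with the linear filter

$$\dot e_I=a-\ell e_I,\quad e_I(0)=0,\qquad k_I=\gamma_wn,\quad n=1+N/4.\tag{4}$$

For $\ell=0$, $e_I$ is the integral error used in [5].

We say that a network is *$B$-bounded* along a solution on $[0,\infty)$ if, from some time on, $\xi$ is $B$-Lipschitz and

$$\|\beta\|\le B,\qquad\|\xi\|\le B,\qquad\|y\|\le B.$$

For the position network, this follows from a bounded disturbance force, bounded tracking errors, and the bound on $y_1$ that is assumed in [1]. For the attitude network, it also requires the flight to avoid the jumps and singularities of the Euler angles. Our aim is to describe $G_t$ for large $t$.

## III. Collapse of Wide Neural Networks

### A. Bounded Flights

**Proposition III.1.** *Given $B\ge1$ and $\eta>0$, there are constants $C_0,C_1$, depending only on $B$ and $\eta$, with the following property. Suppose that $0<\ell\le B$, that $W_M,V_M\ge1/B$, and that*

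$$N\ge C_0/\ell.$$

*Then the following hold along every $B$-bounded solution of (3).*

*(i) For all $j,k\ge1$, the differences $w_j-w_k$ and $h_j-h_k$ tend to zero exponentially, at a rate of at least $\frac12\ell\min\{1,\eta\}$.*

*(ii) For all sufficiently large $t$ and every $\chi\in\mathbb R^7$,*

$$\|G_t(\chi)+k_Ie_I(t)\|\le\frac{C_1(1+\|\chi\|)}{\ell N^2}.\tag{5}$$

*Proof:* Appendix B. ∎

Thus the hidden layer becomes $N$ copies of one neuron, and the represented function is nearly independent of its argument. If a wind force differs by $D$ between two fixed states, the approximation error at one of them is eventually at least $D/2-O(1/(\ell N^2))$.

The proof uses only (3). It therefore applies to either network, whatever the disturbance depends on. Since only $\beta=\gamma_wa$ enters, lowering both learning rates at fixed $\ell$ and $\eta$ does not prevent the collapse.

Tracking nevertheless improves with width. In the position loop, (4) gives $\dot e_x+c_1e_x=\dot e_I+\ell e_I$. Hence, as $t\to\infty$,

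$$e_x=He_I+o(1),\qquad H(s)=\frac{s+\ell}{s+c_1}.\tag{6}$$

By (5), $k_Ie_I$ is eventually bounded independently of $N$, so the ultimate position error is $O(1/k_I)$. The improvement comes from a larger integral gain.

The next result shows that the threshold has the correct order, and it identifies the cause.

**Proposition III.2.** *Fix the vehicle and all gains except the leakage of the position network. Let $x_d=\cos t\,e_1$ and $b_{1d}=e_1$. There are $B\ge1$ and $\ell_0>0$ such that the following holds whenever $0<\ell\le\ell_0$, $2\le N\le1/\ell$ and $W_M,V_M\ge B$.*

*For $\Delta_2=0$ and some smooth periodic force with $\|\Delta_1(t)\|\le B$, depending on $\ell$ and $N$, the complete closed loop has a periodic solution on which the position network is $B$-bounded and, for all $t$,*

$$\|h_1-h_2\|\ge1/B,\qquad\|G_t(1,e_1,0)-G_t(1,-e_1,0)\|\ge1/B.$$

*If $\varsigma$ is replaced by $\varsigma-\frac12$ in the network and its adaptive law, the same holds for every $N\ge2$.*

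*Proof:* Appendix C. ∎

The activations $\varsigma$ and $\varsigma-\frac12$ generate the same class of functions, yet width forces the collapse only for the first. The effect is therefore invisible to approximation theory.

Distinct neurons also need time-varying signals, at any width.

**Proposition III.3.** *For any $N$ and any positive gains, if $a$, $\xi$ and the weights are constant, then all hidden neurons have identical weights. In particular, this holds at every hovering equilibrium.*

*Proof:* Appendix C. ∎

### B. Closed-Loop Results

Proposition III.1 needs $N$ to be large relative to the bound $B$, which could itself grow with $N$. We now remove the boundedness hypothesis for a class of disturbances.

In this subsection all gains are fixed, and the projection radii are bounded below by a positive constant independent of $N$. Let $\Delta_i=\Delta_i(t,x,v)$ be smooth, and put $d_i(t)=\Delta_i(t,x_d,\dot x_d)$ and $e=(e_x,e_v)$. Assume that $d_i,\dot d_i,\ddot d_i$ are bounded, and that for some constants $L_1,L_2$,

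$$\|\Delta_i-d_i\|\le L_i\|e\|,\qquad L_1\sqrt{1+c_1^2}<\min\{k_v-mc_1,\;c_1k_x\}.\tag{7}$$

**Proposition III.4.** *Under these assumptions, consider the translational loop (1), (3) with perfect attitude tracking, so that $\mathcal X=0$. There are $B$ and $N_0$ such that, for every $N\ge N_0$ and every initial condition, the solution is $B$-bounded and satisfies both conclusions of Proposition III.1. If $d_1(t)\not\to0$, then, after increasing $N_0$,*

$$\frac cN\le\limsup_{t\to\infty}\|e_x(t)\|\le\frac CN,\tag{8}$$

*where $c,C>0$ are independent of $N$ and the initial condition.*

*Proof:* Appendix D. ∎

The lower bound applies even if $\Delta_1$ is exactly representable by the network.

For the complete dynamics, let $A_0=d_1-mge_3+m\ddot x_d$, and let $R_0(t)$ be the attitude $R_c$ computed from $A_0$.

**Proposition III.5.** *In addition, suppose that $k_\Omega>c_2\lambda_{\max}(J)$, that $\inf_t\|A_0\times b_{1d}\|>0$, and that $E$ is smooth near the closure of $\{R_0(t):t\ge0\}$. Let both networks have $N$ hidden neurons, with $N$ sufficiently large. Suppose that initially*

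$$\|e_x\|,\ \|e_v\|,\ \|Q-I\|,\ \|e_\Omega\|\le N^{-1},$$

*and that the initial weights of network $i=1,2$ satisfy*

$$\|nw_0-d_i(0)\|\le N^{-1/2},\qquad\|w_k-\tfrac12w_0\|,\ \|h_k\|\le N^{-2}\quad(k\ge1).$$

*Then the solution of (1)–(3) exists for all $t\ge0$. In both networks the neurons merge exponentially and (5) eventually holds, with $C_1$ independent of $N$. Moreover,*

$$\limsup_{t\to\infty}\|k_Ie_x+Hd_1\|=O(N^{-1/2}),\tag{9}$$

*and (8) holds if $d_1(t)\not\to0$.*

*Proof:* Appendix E. ∎

This last result is local. Its set of initial conditions has nonempty interior, but it shrinks as $N$ grows. Disturbances that depend on the attitude or on the rotor speeds, such as the rotor model simulated in [1], are covered by Proposition III.1 but not by Propositions III.4 and III.5.

## IV. Numerical Example

The following values are evaluated from the formulas above, without simulation. The hovering experiment of [1] uses, in SI units,

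$$m=2.1,\quad k_x=16,\quad k_v=5,\quad k_\Omega=0.3,\quad c_1=c_2=1,\quad\lambda_{\max}(J)=0.04,$$

with $\gamma_w=0.3$ and $\kappa=10^{-4}$ in the position network. These gains satisfy our conditions for $L_1<2.05$.

Take $x_d=\cos2t\,e_1$, $b_{1d}=e_1$, $\Delta_2=0$, and the linear drag $\Delta_1=0.5(v-v_w)$ in a constant horizontal wind $v_w$. The oscillating part of $d_1$ has amplitude $1$, and $|H(2\mathrm i)|\approx0.894$. Since $k_I\sim0.075N$, equation (9) gives a position error oscillating with amplitude approximately $11.9/N$ meters for large $N$. By (5), the network fails to learn even this linear drag law.

The experiments in [1] use $N=3$ and $\ell=3\times10^{-5}$, so $N\ell\ll1$. They are also much shorter than $1/\ell$. Our results therefore do not conflict with them. They concern the long-time behavior at the large widths to which the approximation argument appeals.

## Appendix

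Section A collects identities for (3). Section B proves the collapse, and Section C treats periodic and constant weights. Sections D and E close the loop, first for the translation and then for the complete vehicle. Differential relations hold almost everywhere. "Eventually" means after a time that may depend on the solution and on the parameters.

### A. Identities

We have $\varsigma'=1/(2+2\cosh z)$, $\varsigma''=-\varsigma'\tanh(z/2)$ and $\varphi'=-z\varsigma''$. It follows that $\varphi$ increases strictly from $0$ to $1$, and that

$$\begin{gathered}
0<\varsigma'\le\tfrac14,\quad|z|\varsigma'\le\tfrac14,\quad|\varsigma''|\le\tfrac{|z|}8,\quad0\le\varphi'\le\min\{\tfrac14,\tfrac{z^2}8\},\\
|\varsigma'-\tfrac14|\le\tfrac{z^2}{16},\qquad|\varphi-\tfrac12|\le\tfrac{|z|^3}{24},\qquad|(\varphi\varsigma)'|\le\tfrac12.
\end{gathered}\tag{10}$$

Let $Z^2=\|W\|^2+\|V\|^2$ and $\mathcal V_0=\frac12\|W\|^2+\frac1{2\eta}\|V\|^2$. Since $\varphi+z\varsigma'=\varsigma$, equation (3) gives

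$$\dot{\mathcal V}_0=-\beta\cdot y-\ell Z^2-\mu_w\|W\|^2-\frac{\mu_v}\eta\|V\|^2.\tag{11}$$

This is the passivity computation of [3] with the ideal weights set to zero, in which case it has no remainder.

The output satisfies

$$\dot y=-K\beta-(\ell+\mu_w)y+r,\quad K=1+\sum_k\varphi(z_k)\varsigma(z_k),\quad r=\sum_k\varsigma'(z_k)\dot z_kw_k.\tag{12}$$

Define $q=\frac1n(w_0+\frac12\sum_kw_k)$. The Cauchy–Schwarz inequality and (3) give

$$\|q\|\le\frac{\|W\|}{\sqrt n},\qquad\dot q=-\beta-(\ell+\mu_w)q-\frac{\beta}{2n}\sum_k\big(\varphi(z_k)-\tfrac12\big).\tag{13}$$

By (10), the last sum has absolute value at most $\|V\|^3\|\xi\|^3/24$.

Finally, let $p_k=w_k-\frac12w_0$. Then

$$\dot p_k=-(\ell+\mu_w)p_k-\big(\varphi(z_k)-\tfrac12\big)\beta,\tag{14}$$

$$\|G_t(\chi)-nw_0\|\le\frac12\sum_k\|p_k\|+\frac{\|\chi\|}4\sum_k\|h_k\|\|w_k\|.\tag{15}$$

### B. Proof of Proposition III.1

Here $C$ and the constants in $O(\cdot)$ depend only on $B$ and $\eta$. By choosing $C_0$ large, we may assume that $n\ell$ and $n$ exceed any such constant. We work after the time from which the bounds hold.

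*1) The weights become small.* The projection does not lengthen the velocity, so $\|\dot V\|\le CZ$. Hence the vector $z=V^T\xi$ satisfies $\|z\|+\|\dot z\|\le CZ$. Since $\varphi(0)\varsigma(0)=\frac14$, (10) and the Cauchy–Schwarz inequality yield

$$\|r\|\le CZ^2,\qquad|K-n|+|\dot K|\le C\sqrt n\,Z.\tag{16}$$

We subtract from $\mathcal V_0$ a term representing the energy needed to produce the output. Put

$$K_*=\max\{K,n/2\},\qquad\mathcal V=\mathcal V_0-\frac{\|y\|^2}{2K_*}.$$

From (11) and (12),

$$\begin{aligned}
\dot{\mathcal V}\le{}&-\ell Z^2-\Big(1-\frac K{K_*}\Big)\beta\cdot y-\mu_w\Big(\|W\|^2-\frac{\|y\|^2}{K_*}\Big)\\
&+\frac{\ell\|y\|^2-y\cdot r}{K_*}+\frac{\|y\|^2\dot K_*}{2K_*^2}.
\end{aligned}$$

The second term vanishes unless $K<n/2$. In that case (16) gives $Z^2\ge n/C$, so the term is at most $B^2\le CZ^2/n$. The third term is nonpositive once $n\ge2B^4$, because $\mu_w>0$ requires $\|W\|=W_M\ge1/B$. Using (16) and $|\dot K_*|\le|\dot K|$ for the remaining terms,

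$$\dot{\mathcal V}\le-\ell Z^2+C\Big(\frac{Z^2}n+\frac\ell n+\frac Z{n^{3/2}}\Big)\le-\frac\ell2Z^2+\frac{C\ell}n.$$

The last step uses $Zn^{-3/2}\le Z^2/n+1/n^2$ and the fact that $n\ell$ is large.

Since $\mathcal V\le CZ^2$, we obtain $\dot{\mathcal V}\le-\ell\mathcal V/C+C\ell/n$, and so $\limsup\mathcal V\le C/n$. Also $\mathcal V_0\le\mathcal V+B^2/n$. Therefore, eventually,

$$Z^2\le C/n.\tag{17}$$

In particular, the projection is eventually inactive. From (13),

$$q=O(1/n),\qquad\beta+\dot q=O(1/n).\tag{18}$$

*2) The neurons merge.* Fix $j,k\ge1$. Put $\delta w=w_j-w_k$, $\delta h=h_j-h_k$ and $\delta=\|\delta w\|+\|\delta h\|$. By (17), $w_k$, $z_j$ and $z_k$ are $O(n^{-1/2})$. Thus (10) gives

$$\varphi(z_j)-\varphi(z_k)=O(\delta/n),\qquad\varsigma'(z_j)w_j-\varsigma'(z_k)w_k=\tfrac14\delta w+O(\delta/n).$$

Consequently,

$$\delta\dot w=-\ell\,\delta w+O(\delta/n),\qquad\delta\dot h=-\eta\ell\,\delta h-\tfrac\eta4(\delta w\cdot\beta)\xi+O(\delta/n).$$

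The term containing $\beta$ need not be small, but (18) allows it to be removed by a change of variables. Let $\zeta=\delta h-\frac\eta4(\delta w\cdot q)\xi$. Since $\delta\dot w=O(\delta)$ and $\dot\xi=O(1)$,

$$\dot\zeta=-\eta\ell\,\delta h-\tfrac\eta4\big(\delta w\cdot(\beta+\dot q)\big)\xi+O(\delta/n)=-\eta\ell\,\zeta+O(\delta/n).$$

The quantity $\mathcal D=\|\delta w\|^2+\|\zeta\|^2$ is comparable to $\delta^2$. With $\lambda=\ell\min\{1,\eta\}$, we get

$$\dot{\mathcal D}\le-(2\lambda-C/n)\mathcal D\le-\lambda\mathcal D.$$

This proves (i).

*3) The merged network is an integrator.* All estimates in this step hold eventually. By (i) and (17),

$$\limsup\big(\|w_k\|^2+\|h_k\|^2\big)\le\limsup Z^2/N\le C/n^2.$$

Thus $w_k$ and $z_k$ are $O(1/n)$. Equation (14) then gives

$$p_k=O\big(1/(\ell n^3)\big).\tag{19}$$

In particular $p_k=O(n^{-2})$, so $w_0=O(1/n)$ and $\varsigma'(z_k)w_k=\frac18w_0+O(n^{-2})$. It follows that

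$$\dot h_k=-\eta\ell h_k-\tfrac\eta8(w_0\cdot\beta)\xi+O(n^{-2}).$$

We also have $\frac d{dt}\|w_0\|^2=-2w_0\cdot\beta+O(n^{-2})$. Hence $\tilde h_k=h_k-\frac\eta{16}\|w_0\|^2\xi$ satisfies $\dot{\tilde h}_k=-\eta\ell\tilde h_k+O(n^{-2})$, and so

$$h_k=O\big(1/(\ell n^2)\big).\tag{20}$$

Substituting (19) and (20) into (15) gives $\|G_t(\chi)-nw_0\|\le C(1+\|\chi\|)/(\ell n^2)$. Finally, by (3) and (4), $nw_0+k_Ie_I$ decays like $e^{-\ell t}$ once the projection is inactive. This proves (ii). ∎

### C. Proofs of Propositions III.2 and III.3

*1) Prescribed signals.* For Proposition III.2, we prescribe the motion, solve for the weights, and then define the force. Let $\rho>0$ be chosen below, and let $\epsilon(t)$ be the periodic solution of $\dot\epsilon+c_1\epsilon=-(\rho/\gamma_w)\cos t$. Set $e_x=\ell\epsilon(t)e_1$, so that $\beta=-\ell\rho\cos t\,e_1$.

Only three components of the input are nonzero. They form $\xi=\xi^\circ+\ell(0,\epsilon,\dot\epsilon)$, with $\xi^\circ=(1,\cos t,-\sin t)$. Consider a neuron with output weight $we_1$ and input weights $h=(h^0,h^1,h^2)$ on these components. Without projection, it obeys

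$$\dot w=\ell\,[\rho\varphi(h\cdot\xi)\cos t-w],\qquad\dot h=\ell\eta\,[\rho w\varsigma'(h\cdot\xi)\cos t\;\xi-h].\tag{21}$$

Write $\langle\cdot\rangle$ for the average over $[0,2\pi]$. The averaged vector field is

$$\Phi(w,h)=\Big(\rho\langle\varphi(h\cdot\xi^\circ)\cos t\rangle-w,\;\;\eta\big[\rho w\langle\varsigma'(h\cdot\xi^\circ)\cos t\;\xi^\circ\rangle-h\big]\Big).$$

*2) Two nondegenerate zeros.* The origin is a zero of $\Phi$. Since $\varphi'(0)=0$, the Jacobian there is triangular with diagonal $(-1,-\eta,-\eta,-\eta)$.

For $\nu>0$, define

$$F_1(\nu)=\langle\varphi(\nu\cos t)\cos t\rangle,\qquad F_2(\nu)=\langle\varsigma'(\nu\cos t)\cos^2t\rangle.$$

Both are positive, and $F_2'\le0$ because $z\varsigma''(z)\le0$. The function $F_1(\nu)/\nu$ is positive and tends to zero at infinity, so we can fix $\nu$ with $\nu F_1'<F_1$. Choose

$$\rho=\sqrt{\nu/(F_1F_2)},\qquad w^*=\rho F_1,\qquad h^*=(0,\nu,0).$$

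The functions $\varsigma'$ and $\varphi'$ are even, and $\varsigma''$ is odd. The substitutions $t\mapsto-t$ and $t\mapsto t+\pi$ therefore show that $\Phi(w^*,h^*)=0$, and that the Jacobian there splits into blocks for $h^0$, $h^2$ and $(w,h^1)$.

The two scalar blocks are at most $-\eta$, since $\varsigma''(\nu\cos t)\cos t\le0$. The remaining block has determinant

$$\eta\,(1-\rho w^*F_2'-\rho^2F_1'F_2)\ge\eta\,(1-\nu F_1'/F_1)>0.$$

*3) The periodic flight.* Let $P_\ell$ be the time-$2\pi$ map of (21). The map $(P_\ell(\theta)-\theta)/\ell$ extends smoothly to $\ell=0$ with value $2\pi\Phi(\theta)$. For small $\ell$, the implicit function theorem gives two periodic solutions of (21), namely $\theta^*(t)=(w^*,h^*)+O(\ell)$ and $\theta^\circ(t)=O(\ell)$.

Assign $\theta^*$ to the first neuron and $\theta^\circ$ to all the others. Take for $w_0$ the periodic solution of $\dot w_0=\ell(\rho\cos t\,e_1-w_0)$, which is $O(\ell)$. Then

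$$y_1=w^*\varsigma(\nu\cos t)\,e_1+O(N\ell),\qquad Z^2=O(1+N\ell^2),$$

$$G_t(1,e_1,0)-G_t(1,-e_1,0)=w^*\big(\varsigma(\nu)-\varsigma(-\nu)\big)e_1+O(\ell+N\ell^2).$$

Define $\Delta_1(t)=y_1-m\ddot e_x-k_v\dot e_x-k_xe_x$. For $N\ell\le1$, all the stated bounds hold with one $B$, and the projection is inactive.

The vector $A$ equals $-mge_3$ plus a multiple of $e_1$, so $R_c$ is well defined. Taking $Q=I$, $e_\Omega=0$ and zero attitude weights solves (2) and gives $\mathcal X=0$. This is the required solution.

For the activation $\varsigma-\frac12$, the function $\varphi$ becomes $\varphi-\frac12$, which leaves $\Phi$ unchanged. Now $\theta^\circ\equiv0$ is an exact solution and contributes nothing to the output. The construction thus works for every $N\ge2$. ∎

*4) Constant weights.* For Proposition III.3, put $\ell_w=\ell+\mu_w$ and $\ell_v=\eta\ell+\mu_v$. Equation (3) gives

$$w_k=-\frac{\varphi(z_k)}{\ell_w}\beta,\qquad h_k=\frac{\eta\|\beta\|^2}{\ell_w\ell_v}\,\varsigma'(z_k)\varphi(z_k)\,\xi.$$

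Hence every $z_k$ solves $z=\alpha\,\varsigma'(z)\varphi(z)$ with the same $\alpha\ge0$. Any solution is nonnegative. For $z\ge0$ we have $\varphi\ge\frac12>z\varsigma'$, so

$$(\varsigma'\varphi)'=\varsigma''(\varphi-z\varsigma')\le0.$$

The solution is therefore unique, and it determines $w_k$ and $h_k$. ∎

### D. Proof of Proposition III.4

In this section and the next, constants may depend on the fixed gains, commands and disturbances, but not on $N$ or the initial condition. Define

$$\mathcal S=\tfrac12(k_x+c_1k_v)\|e_x\|^2+mc_1e_x\cdot e_v+\tfrac m2\|e_v\|^2.$$

This is positive definite because $k_v>mc_1$. From (1),

$$\dot{\mathcal S}=-c_1k_x\|e_x\|^2-(k_v-mc_1)\|e_v\|^2+a\cdot(y-\Delta_1).$$

Let $\mathcal V_1=\gamma_w\mathcal S+\mathcal V_0$. By (7), (11) and $\|a\|\le\sqrt{1+c_1^2}\,\|e\|$, there is $\lambda>0$ such that

$$\dot{\mathcal V}_1\le-\lambda\mathcal V_1-\mu_w\|W\|^2-\beta\cdot d_1.\tag{22}$$

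Since $\|\beta\|\le C\sqrt{\mathcal V_1}$, solutions are bounded and exist for all time, and eventually $\mathcal V_1\le C$. From then on, $\beta$, $\xi$ and $V$ are $O(1)$, so (13) gives $\dot q=-\beta-(\ell+\mu_w)q+O(1/n)$.

Set $\tilde{\mathcal V}_1=\mathcal V_1-d_1\cdot q$. The last term of (22) cancels on differentiation, and

$$\dot{\tilde{\mathcal V}}_1\le-\lambda\mathcal V_1-\mu_w\big(\|W\|^2-d_1\cdot q\big)+C\|q\|+C/n.$$

The term with $\mu_w$ is nonpositive once $W_M\ge\sup\|d_1\|/\sqrt n$. We also have $\|q\|\le\sqrt{2\mathcal V_1/n}$. Young's inequality therefore gives

$$|d_1\cdot q|\le\tfrac12\mathcal V_1+C/n,\qquad\dot{\tilde{\mathcal V}}_1\le-\tfrac\lambda3\tilde{\mathcal V}_1+C/n.$$

Thus eventually $\|e\|^2+Z^2\le C/n$. It follows that $\|y\|\le\sqrt{N+1}\,\|W\|\le C$, and then (1) bounds $\dot v$. The solution is $B$-bounded with $B$ independent of $N$, so Proposition III.1 applies for large $N$. The upper bound in (8) follows from (6).

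For the lower bound, let $\Lambda(s)=(s+1)^{-2}$. The filter $\Lambda(s)(ms^2+k_vs+k_x)$ is stable and proper, so its response to $e_x$ is eventually $O(1/N)$. Apply $H\Lambda$ to (1), and use (5), (6) and $\Delta_1-d_1=O(N^{-1/2})$. This gives, eventually,

$$k_I\Lambda e_x=-H\Lambda d_1+O(N^{-1/2}).$$

The impulse response of $\Lambda$ has $L^1$ norm one, so

$$k_I\limsup\|e_x\|\ge\limsup\|H\Lambda d_1\|-CN^{-1/2}.$$

It remains to show that $H\Lambda d_1\to0$ implies $d_1\to0$. Since $H$ has a stable proper inverse, it implies that $\psi=\Lambda d_1\to0$. The first three derivatives of $\psi$ are bounded, so Barbalat's lemma gives $\dot\psi\to0$ and $\ddot\psi\to0$. Hence $d_1=\ddot\psi+2\dot\psi+\psi\to0$. ∎

### E. Proof of Proposition III.5

For network $i$, put $u_i=nw_0$, and let $k_{I_i}$ and $\ell_i$ be its integral gain and leakage rate. Let $[0,T)$ be the maximal interval on which the solution exists and, for $i=1,2$,

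$$\|a_i\|,\ \|e_x\|,\ \|Q-I\|<n^{-7/8},\qquad\|u_i-d_i\|<n^{-1/4},\qquad\|\xi_i\|<n^{1/4}.\tag{23}$$

These inequalities hold initially for large $N$. For $\xi_2$, this follows from the computation in step 4 applied at $t=0$. We now improve each of them on $[0,T)$.

*1) Weights.* From (3), (14), (23) and the initial bounds, we obtain successively

$$w_k=O(n^{-7/8}),\quad h_k=O(n^{-3/2}),\quad z_k=O(n^{-5/4}),\quad p_k=O(n^{-2}).$$

Thus $Z=O(n^{-3/8})$, and the projection is inactive. By (15), $y_i=u_i+O(1/n)$. Hence $A=A_0+O(n^{-1/4})$. It follows that $R_c$ stays uniformly away from its singularities, and that $R$ stays in a compact set on which $E$ is smooth.

*2) Position and attitude errors.* Let $\varepsilon_1=e_x$ and $\varepsilon_2=e_R$. Since $\dot e_R=e_\Omega+O(\|Q-I\|\|e_\Omega\|)$,

$$\dot\varepsilon_i=a_i-c_i\varepsilon_i+O(n^{-7/4}),\qquad\dot u_i=-k_{I_i}a_i-\ell_iu_i.$$

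As $u_i=O(1)$, these give

$$\frac d{dt}\Big(\varepsilon_i+\frac{u_i}{k_{I_i}}\Big)=-c_i\Big(\varepsilon_i+\frac{u_i}{k_{I_i}}\Big)+O(1/n).$$

Therefore $e_x$ and $e_R$ are $O(1/n)$. Since $Q$ is close to $I$, also $Q-I=O(1/n)$. Consequently $\|\mathcal X\|\le\|A\|\|Q-I\|=O(1/n)$.

*3) Velocity errors.* Define the positive-definite matrices

$$M_1=mI,\quad M_2=J,\quad D_1=(k_v-mc_1)I,\quad D_2=k_\Omega I-c_2J.$$

Set $\tilde u_i=u_i-d_i$ and $\tilde a_i=a_i+(\dot d_i+\ell_id_i)/k_{I_i}$. From (1), (2) and the first two steps,

$$M_i\dot{\tilde a}_i=-D_i\tilde a_i+\tilde u_i-(\Delta_i-d_i)+O(1/n),\qquad\dot{\tilde u}_i=-k_{I_i}\tilde a_i-\ell_i\tilde u_i.$$

Also $\|\Delta_i-d_i\|\le L_i\|\tilde a_1\|+C/n$. Let

$$\mathcal W_i=\tfrac12\tilde a_i\cdot M_i\tilde a_i+\frac{\|\tilde u_i\|^2}{2k_{I_i}}.$$

Then $\mathcal W_i(0)=O(n^{-2})$, and

$$\dot{\mathcal W}_i\le-\tilde a_i\cdot D_i\tilde a_i-\frac{\ell_i\|\tilde u_i\|^2}{k_{I_i}}+\|\tilde a_i\|\big(L_i\|\tilde a_1\|+C/n\big).$$

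By (7), $L_1<k_v-mc_1$. Hence $\dot{\mathcal W}_1\le-\mathcal W_1/C+C/n^2$, and $\mathcal W_1=O(n^{-2})$. Substituting this into the inequality for $i=2$ gives $\mathcal W_2=O(n^{-2})$. Thus

$$a_i=O(1/n),\qquad u_i-d_i=O(n^{-1/2}).\tag{24}$$

*4) Network inputs.* By (1), $\xi_1$ and $\dot\xi_1$ are $O(1)$. In (12) for the position network, $K\le N+1$, $\beta=O(1/n)$ and $r=O(Z^2)$. Therefore $\dot y_1=O(1)$. It follows that $\dot A$, $\Omega_c$, $\Omega$ and $\xi_2$ are all $O(1)$.

For large $N$, every inequality in (23) now holds with a margin. The solution also stays in a compact part of the region where the equations are smooth, over any bounded time interval. Hence $T=\infty$.

*5) Collapse and tracking.* In both networks, $\beta=O(1/n)$ and $\xi=O(1)$. Equation (3) then gives $w_k=O(1/n)$ and $h_k=O(n^{-2})$. Subtracting the equations of two neurons, in the notation of Section B,

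$$\delta\dot w=-\ell\,\delta w+O(\delta/n),\qquad\delta\dot h=-\eta\ell\,\delta h+O(\delta/n).$$

Thus the neurons merge exponentially for large $N$. By (14), eventually $p_k=O(n^{-7})$. Since $u_i+k_{I_i}e_I\to0$, inequality (15) gives (5).

Finally, (6) and (24) give (9). Since $H$ and its inverse are stable and proper, $Hd_1$ is bounded, and it tends to zero only if $d_1$ does. Thus (9) implies (8) when $d_1\not\to0$. ∎
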